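# The Resolution Limit of Optimal Transport with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bleistein, Bellet and Josse (2025) showed that the Wasserstein distance between Gaussians can still be estimated at rate $n^{-1/2}$ when entries are missing completely at random. We show that one non-Gaussian direction destroys this rate, and we compute what replaces it. For sub-Gaussian data in dimension $\log n\ll d\le n^{o(1)}$, with entries observed with probability $p$, the minimax risk for the max-sliced Wasserstein distance to a known target is asymptotically
$$\frac{\pi}{2}\sqrt{\frac{\sqrt{1-p^2}\,\operatorname{arccosh}(1/p)}{2\log n}} .$$
The formula holds for every order in $[1,2]$, for the ordinary Wasserstein distance in the spiked transport model, and under heterogeneous missingness. It comes from a sharp cutoff on the frequencies that an incomplete sample reveals. The same cutoff gives the exact detection boundary for two incomplete samples, and the exact exponent of a slower-than-polynomial rate for entropic optimal transport.

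## 1 Introduction

A table with a few hundred columns and a few percent of empty cells has hardly any complete row. Means and covariances survive this, because each involves at most two columns. Optimal transport (OT) depends on the whole joint distribution, and its fate is less clear.

Bleistein, Bellet and Josse [1] give two positive answers for data missing completely at random (MCAR). Their Theorem 5.2 estimates the Bures-Wasserstein distance at rate $n^{-1/2}$ from sub-Gaussian data; this is the OT cost when the distributions are Gaussian. Their Theorem 6.1 states a similar rate for entropic OT between bounded low-rank distributions. They propose sliced and robust variants of OT as next steps. With complete data, the max-sliced distance is estimable at rate $\sqrt{d/n}$ up to logarithms, so one might again expect missingness to cost only a constant. We therefore ask:

*beyond Gaussian and low-rank models, how accurately can a transport distance be estimated from incomplete rows?*

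**Contributions and Outline.** The answer is governed by the frequency
$$\Lambda_n(p):=\sqrt{\frac{\log n}{\kappa(p)}},\qquad \kappa(p):=\frac12\sqrt{1-p^2}\,\operatorname{arccosh}\frac1p. \tag{1}$$
First, in Section 4, we show that the characteristic function is estimable at a polynomial rate below $\Lambda_n(p)$, and that consistency fails just above it. Second, in Section 5, we deduce the exact minimax risk $\pi/(2\Lambda_n(p))$ for max-sliced and spiked Wasserstein distances, and we treat two incomplete samples and larger dimensions. Third, in Section 6, we show that the risk for entropic OT to a bounded low-rank target is $\exp(-(1+o(1))\pi\varepsilon\Lambda_n(p)/4)$. The lower bounds apply to all estimators, whether or not they impute.

## 2 Related Work

**Estimation with Missing Data.** The debiasing in [1] builds on covariance estimation from incomplete rows [2]. Efficiency theory under MCAR [3] and density estimation under missingness at random [4] use a non-negligible share of complete rows. In our regime there are typically none. Logarithmic rates are known when missingness may depend on the hidden values [5]. Here they arise under MCAR with known probabilities.

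**Statistical Optimal Transport.** The max-sliced distance [6] has polynomial rates with complete data [7, 8], as do the Wasserstein distance in the spiked transport model [7] and entropic OT [9, 10]. Recent minimax results for Wasserstein, sliced and entropic costs [11, 12, 13] also assume complete data. We know of no earlier minimax result for max-sliced or spiked transport with missing entries.

**Deconvolution and Population Recovery.** The closest analogue of our problem is Gaussian deconvolution, where Dedecker and Michel [14] obtained the Wasserstein rate $(\log n)^{-1/2}$ up to constants. We also borrow the following ideas.

- Unbiased product estimators under erasures, and their combination with the maximum principle, come from population recovery [15, 16, 17].
- Perturbing a Gaussian along one direction is the construction of [18, 7].
- Dilated Hermite functions appear in lower bounds for normal mixtures [19, 20].
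- Bounding $W_2^2$ by smooth test functions goes back to Rio [21], with the sharp constant in [22]. We rederive the case we need by Lasry–Lions regularization [23].

Our main new ingredients are a variance bound that reduces erasures to Gaussian noise without loss (Lemma 4.1), and the matching estimates that identify $\kappa(p)$ (Lemmas B.1 and B.2).

## 3 Setup and Mathematical Background

We write $\gamma$ for the standard Gaussian law on $\mathbb R$, and $\mu_v$ for the law of $\langle v,X\rangle$ when $X\sim\mu$. For $w\in\mathbb C^d$, let $M_\mu(w):=\mathbb E\exp(\sum_jw_jX_j)$. The characteristic function is $\varphi_\mu(\xi):=M_\mu(i\xi)$. Constants $c,C>0$ never depend on $n$, $d$ or the distributions. Proofs are in Appendix B.

### 3.1 Missing Values

Our first two assumptions are those of [1], with the data centered and their scale normalized.

**Assumption 1 (Sub-Gaussian data).** The law $\mu$ belongs to
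$$\mathcal G_d:=\{\mu:\ M_\mu(u)\le e^{\|u\|^2/2}\text{ for all }u\in\mathbb R^d\}.$$

**Assumption 2 (Heterogeneous MCAR).** We observe $n$ independent copies of $(\omega,\omega\odot X)$, where $X\sim\mu$. The $\omega_j\sim\mathrm{Bernoulli}(p_j)$ are independent of each other and of $X$. The vector $\mathbf p\in(0,1]^d$ is known.

We let $d$ and $\mathbf p$ vary with $n$.

**Assumption 3 (Missingness level).** We have $\log d=o(\log n)$, and there is a fixed $p\in(0,1)$, called the *level* of $\mathbf p$, such that for every $\delta>0$,
$$\frac{\#\{j:p_j\le p+\delta\}}{\log n}\to\infty\qquad\text{and}\qquad\sum_{j:\,p_j<p-\delta}\log\frac1{p_j}=o(\log n).$$

If $\log n\ll d\le n^{o(1)}$, this holds when all $p_j$ equal $p$, and also when they are evenly spread over $[p,1]$. Adding a few poorly observed features does not change the level, although it changes the quantity $1/\min_jp_j$ that drives the bounds of [1].

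### 3.2 Optimal Transport

**Max-Sliced Distance.** Fix $s\in[1,2]$. Let $W_s$ be the Euclidean Wasserstein distance of order $s$, and set
$$\overline W_s(\mu,\eta):=\sup_{\|v\|=1}W_s(\mu_v,\eta_v).$$

**Spiked Pairs.** Following [7], we call $(\mu,\eta)$ *spiked* if $\mu$ and $\eta$ are the laws of $Tv+Z$ and $T'v+Z$. Here $v$ is a unit vector, and $Z$ is orthogonal to $v$ and independent of the scalars $T,T'$. For such pairs, $W_s(\mu,\eta)=\overline W_s(\mu,\eta)=W_s(\mu_v,\eta_v)$.

**Entropic Regularized Optimal Transport.** For $\varepsilon>0$, let
$$\mathrm{OT}_\varepsilon(\mu,\eta):=\min_{\Gamma\in\Pi(\mu,\eta)}\int\|x-y\|^2d\Gamma+\varepsilon\,\mathrm{KL}(\Gamma\,|\,\mu\otimes\eta).$$

## 4 Missingness as a Frequency Cutoff

We begin with an unbiased estimator of $M_\mu(w)$ from one incomplete row. Given $w\in\mathbb C^d$ and $E\subset\{1,\dots,d\}$, put $a_j=0$ for $j\in E$ and $a_j=\exp(w_j\operatorname{Re}(w_j)/2)$ otherwise. Define
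$$Z_w:=\prod_{j=1}^d\Big(a_j+\frac{\omega_j}{p_j}\big(e^{w_jX_j}-a_j\big)\Big).$$

**Lemma 4.1.** Under Assumptions 1 and 2, $\mathbb EZ_w=M_\mu(w)$ and
$$\mathbb E|Z_w|^2\le\Big(\prod_{j\in E}\frac1{p_j}\Big)\exp\Big(2\|\operatorname{Re}w\|^2+\sum_{j\notin E}\frac{1-p_j}{p_j}|w_j|^2\Big).$$

For $E=\emptyset$, this is exactly the bound one gets when feature $j$ is observed with additive Gaussian noise of variance $(1-p_j)/p_j$. It requires neither independent features nor small $w_j$.

**Proposition 4.2.** Fix $r,\delta\in(0,1)$ and let
$$N:=\frac n{d\log^2n}\prod_{j:\,p_j<r}p_j,\qquad\Lambda:=\Lambda_N(r).$$
Suppose Assumptions 1 and 2 hold, $n\ge n_0(r)$ and $N\ge2$. There is a data-dependent set $\mathcal C\subset\mathcal G_d$ that contains $\mu$ with probability at least $1-1/n$, and such that all $\mu',\mu''\in\mathcal C$ satisfy
$$\sup_{\|\xi\|\le(1-\delta)\Lambda}|\varphi_{\mu'}(\xi)-\varphi_{\mu''}(\xi)|\le2e^{-c\Lambda^2},\qquad c=c(r,\delta)>0.$$

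Under Assumption 3, $\log N\sim\log n$ for every $r<p$. Taking $r$ close to $p$ gives, for each $\delta\in(0,1)$ and all large $n$, a confidence set on which
$$\sup_{\|\xi\|\le L}|\varphi_{\mu'}(\xi)-\varphi_{\mu''}(\xi)|\le2e^{-cL^2},\qquad L=(1-\delta)\Lambda_n(p). \tag{2}$$
The right-hand side decays like a power of $n$. At slightly higher frequencies, estimation becomes impossible.

**Proposition 4.3.** Suppose Assumptions 2 and 3 hold and fix $\delta\in(0,1)$. For all large $n$ there is a spiked pair $\mu^+,\mu^-\in\mathcal G_d$, with direction $v$, such that:

1. the total variation distance between the laws of the two incomplete samples tends to $0$;
2. $W_1(\mu_v^+,\mu_v^-)\ge(1-\delta)\pi/\Lambda_n(p)$;
3. $|\varphi_{\mu^+}(\zeta v)-\varphi_{\mu^-}(\zeta v)|\ge1$ for some $\zeta\in[\Lambda_n(p),(1+\delta)\Lambda_n(p)]$;
4. $\int\|x\|^2d(\mu^+-\mu^-)=O(n^{-1/2})$.

The two laws are Gaussian orthogonally to $v$. Along $v$ they resemble two interlaced combs under a Gaussian envelope.

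The usual Fourier arguments miss the cutoff on both sides. Using $Z_w$ only at real frequencies would give $(1-p)/p$ in place of $\kappa(p)$, and a cosine perturbation would give $1-p$. In fact
$$1-p<\kappa(p)<\frac{1-p}p,$$
with $\kappa(p)\sim1-p$ as $p\to1$ and $\kappa(p)\sim\frac12\log(1/p)$ as $p\to0$.

## 5 Wasserstein Distances Beyond the Gaussian Case

### 5.1 The Exact Minimax Risk

We first treat a known target $\eta$, which idealizes the large complete dataset in the domain adaptation setting of [1]. Let
$$\mathfrak R_n:=\inf_{\widehat W}\sup_{\mu,\eta\in\mathcal G_d}\mathbb E\big|\widehat W-\overline W_s(\mu,\eta)\big|,$$
where $\widehat W$ may use $\eta$ and the incomplete sample from $\mu$.

**Theorem 5.1.** Under Assumptions 1–3, for every $s\in[1,2]$,
$$\mathfrak R_n=(1+o(1))\,\frac{\pi}{2\Lambda_n(p)}.$$
The same formula holds for estimating the ordinary distance $W_s(\mu,\eta)$ over spiked pairs in $\mathcal G_d$.

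The lower bound uses laws with nearly isotropic covariance that are Gaussian in all but one known direction. The parametric rate of [1] therefore does not extend even to this small enlargement of the Gaussian model, however close $p$ is to $1$.

The theorem also limits what sophisticated methods can gain. When $p_j\equiv p$, rescaled zero imputation $\omega\odot X/p$ already has a law within $\sqrt{(1-p)/p}$ of $\mu$ in $\overline W_2$. For $p$ near $1$, the optimal risk improves on this bound only by a factor of about $\frac2\pi\sqrt{\log n}$.

### 5.2 Two Incomplete Samples

Suppose now that $\eta$ is seen through an independent sample of size $m\to\infty$ with observation probabilities $\mathbf q$.

**Theorem 5.2.** Suppose both samples satisfy Assumptions 1–3, with levels $p$ and $q$. Put $\Lambda_*:=\Lambda_n(p)\wedge\Lambda_m(q)$ and fix $\delta\in(0,1)$.

1. Consider testing $\mu=\eta$ against $\overline W_s(\mu,\eta)\ge t$. The minimax sum of the two error probabilities tends to $0$ if $t\ge(1+\delta)\pi/\Lambda_*$, and to $1$ if $t\le(1-\delta)\pi/\Lambda_*$.
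2. Up to factors $1+o(1)$, the minimax risk for estimating $\overline W_s(\mu,\eta)$ lies between $\frac\pi{2\Lambda_*}$ and $\frac\pi{2\Lambda_n(p)}+\frac\pi{2\Lambda_m(q)}$.

The detection boundary is thus set entirely by the sample with the lower cutoff.

### 5.3 Larger Dimensions

**Theorem 5.3.** Suppose Assumptions 1 and 2 hold with $p_j\equiv p\in(0,1)$. If $d/\log n\to\infty$ and $\log(n/d)/\log\log n\to\infty$, then
$$\Big(\frac1\pi-o(1)\Big)\sqrt{\frac{\kappa(p)}{\log(n/d)}}\le\mathfrak R_n\le\Big(\frac\pi2+o(1)\Big)\sqrt{\frac{\kappa(p)}{\log(n/d)}}.$$

For $s=1$, missingness replaces the ratio $n/d$ in the complete-data rate by its logarithm.

## 6 Entropic Optimal Transport with Missing Data

Let $\mathcal B_k$ be the set of laws supported in the unit ball of some linear subspace of dimension at most $k$. Such targets are bounded and of low rank, as in Theorem 6.1 of [1]. We relax only the assumption on the source. With $\eta$ known, let
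$$\mathfrak R_n^\varepsilon:=\inf_{\widehat W}\sup_{\mu\in\mathcal G_d,\ \eta\in\mathcal B_k}\mathbb E\big|\widehat W-\mathrm{OT}_\varepsilon(\mu,\eta)\big|.$$

**Theorem 6.1.** Under Assumptions 1–3, for fixed $\varepsilon>0$ and $k\ge1$,
$$\mathfrak R_n^\varepsilon=\exp\Big(-(1+o(1))\frac{\pi\varepsilon}4\Lambda_n(p)\Big).$$
The lower bound already holds for targets with two atoms.

This risk decays more slowly than every power of $n$. No fixed amount of regularization restores a polynomial rate once the source is merely sub-Gaussian.

## 7 Conclusion

In high dimension, an incomplete sub-Gaussian sample reveals its distribution up to the frequency $\Lambda_n(p)$. The Bures-Wasserstein distance depends only on derivatives of the characteristic function at the origin, which explains why it can be debiased. The other transport quantities studied here depend on high frequencies, and the cutoff determines their risk.

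**Limitations and Future Work.**

1. Our estimators optimize over a confidence set, and we make no claim of computational efficiency.
2. The constants in Theorem 5.2(2) and Theorem 5.3 are determined only up to factors $2$ and $\pi^2/2$.
3. We do not treat $d\asymp\log n$, or the sliced distance that averages over directions.

## Appendix A. Mathematical Background

**(A1) Le Cam's bound.** If a functional takes values $D$ apart under two laws $P_0,P_1$ of the data, every estimator has worst-case absolute risk at least $\frac D2(1-\mathrm{TV}(P_0,P_1))$. Here $P_1$ may be a mixture over parameters that share the same value of the functional.

**(A2) Median of means.** Split $n$ i.i.d. real variables of variance $\sigma^2$ into $B\le n$ blocks of size $\lfloor n/B\rfloor$. With probability at least $1-e^{-B/8}$, the median of the block means is within $3\sigma\sqrt{B/n}$ of the expectation.

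**(A3) Favard's theorem** [24, Chapter 7]. Let $f$ be periodic with 1-Lipschitz derivative, and let $L>0$. There is a trigonometric polynomial $g$ with the same period and with frequencies in $[-L,L]$ such that $\|f-g\|_\infty\le\pi^2/(8L^2)$.

**(A4) Hermite functions** [25]. The Hermite functions $h_\ell$ are orthonormal in $L^2(\mathbb R)$ and satisfy
$$h_\ell''=(x^2-2\ell-1)h_\ell,\qquad h_\ell'=\sqrt{\ell/2}\,h_{\ell-1}-\sqrt{(\ell+1)/2}\,h_{\ell+1}.$$
For odd $\ell$, we have $h_\ell'(0)^2=2\ell\,\pi^{-1/2}2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge1$. For $\rho>0$, Mehler's formula reads
$$\sum_{\ell\ge0}e^{-\rho\ell}h_\ell(x)h_\ell(y)=\frac1{\sqrt{\pi(1-e^{-2\rho})}}\exp\Big(-\frac{x^2+y^2-2xy/\cosh\rho}{2\tanh\rho}\Big).$$

**(A5) Correlated Gaussians.** Let $Q_r(\psi):=\mathbb E\,\psi(G)\psi(G')$, where $G,G'$ are jointly Gaussian and standard, with correlation $r$. Then $Q_r(\psi)=\sum_\ell\widehat\psi_\ell^2r^\ell$, where $\widehat\psi_\ell$ are the coefficients of $\psi$ in the orthonormal Hermite polynomials of $L^2(\gamma)$. For $X\sim\mathcal N(0,I_d)$, unit vectors $v,v'$ and a set $S$ of coordinates, resampling the coordinates outside $S$ gives
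$$\mathbb E\Big[\mathbb E[\psi(\langle v,X\rangle)\mid X_S]\;\mathbb E[\psi(\langle v',X\rangle)\mid X_S]\Big]=Q_{\langle v_S,v'_S\rangle}(\psi).$$

**(A6) Fejér's lemma.** If $R$ is continuous and $2\pi$-periodic with average $\langle R\rangle$, and $f$ is bounded and measurable, then $\int f(t)R(Lt)\,d\gamma(t)\to\langle R\rangle\int f\,d\gamma$ as $L\to\infty$.

**(A7) Entropic duality** (see [9]). Let $\beta=2/\varepsilon$, $\mu\in\mathcal G_d$ and $\eta\in\mathcal B_k$. Maximizing the dual over the first potential gives
$$\mathrm{OT}_\varepsilon(\mu,\eta)=\int\|x\|^2d\mu+\int\|y\|^2d\eta+\varepsilon\sup_g\Big\{\int g\,d\eta-\int f_g\,d\mu\Big\},$$
where $f_g(x):=\log\int e^{\beta\langle x,y\rangle+g(y)}d\eta(y)$. The supremum is over $g$ with $g,e^g\in L^1(\eta)$. Adding a constant to $g$ does not change the objective.

## Appendix B. Proofs

### B.1 Proof of Lemma 4.1

Write $\alpha_j=\operatorname{Re}w_j$ and $\lambda_j=(1-p_j)/p_j$. Given $X$, the factors of $Z_w$ are independent. The $j$-th has mean $e^{w_jX_j}$ and second absolute moment $F_j(X_j)$, where
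$$F_j(x)=e^{2\alpha_jx}+\lambda_j|e^{w_jx}-a_j|^2.$$
This proves unbiasedness. If $F_j(x)\le\int e^{ux}dm_j(u)$ for positive measures $m_j$, then Assumption 1 gives
$$\mathbb E|Z_w|^2\le\int M_\mu(u)\,d(m_1\otimes\dots\otimes m_d)(u)\le\prod_j\int e^{u^2/2}dm_j(u).$$
For $j\in E$, take $m_j=p_j^{-1}\delta_{2\alpha_j}$. For $j\notin E$, drop the index and put $\theta=\lambda|w|^2$. It suffices to find $m$ with $\int e^{u^2/2}dm=e^{2\alpha^2+\theta}$. If $\theta=0$, take $m=\delta_{2\alpha}$.

Suppose $\theta>0$. Set $t=x-\alpha/2$ and $J(t)=\int_0^te^{-\alpha u}du$. Since $|1-e^{-wt}|\le|w||J(t)|$,
$$F(x)=e^{2\alpha x}\big(1+\lambda|1-e^{-wt}|^2\big)\le e^{2\alpha x}f(t),\qquad f:=1+\theta J^2.$$
From $J'=1-\alpha J$ we obtain
$$f''+3\alpha f'=2\theta(1-\alpha^2J^2)\le2\theta.$$

Let $r_-<0<r_+$ be the roots of $r^2+3\alpha r=2\theta$. Choose $c_\pm>0$ with $c_++c_-=1$ and $c_+r_++c_-r_-=0$, and put $g(t)=c_+e^{r_+t}+c_-e^{r_-t}$. Jensen's inequality gives $g\ge1$, so $g''+3\alpha g'=2\theta g\ge2\theta$.

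Thus $e^{3\alpha t}(g-f)'$ is nondecreasing and vanishes at $0$. As $g(0)=f(0)$, it follows that $f\le g$ on $\mathbb R$. We may therefore take
$$m=\sum_\pm c_\pm e^{-\alpha r_\pm/2}\,\delta_{2\alpha+r_\pm}.$$
For either root $r$,
$$\frac{(2\alpha+r)^2}2-\frac{\alpha r}2=2\alpha^2+\frac{r^2+3\alpha r}2=2\alpha^2+\theta,$$
which is the required identity. ∎

### B.2 Proof of Proposition 4.2

We first propagate an error bound between two confocal ellipses.

**Lemma B.1.** Fix $r,\delta\in(0,1)$, and let $\lambda=1/r-1$ and $\Lambda>0$. Suppose that $F$ is entire and that, writing $z=x+iy$,
$$|F(z)|\le2e^{y^2/2}\ \text{ on }\mathbb C,\qquad|F(z)|\le2e^{-\kappa(r)\Lambda^2/2+\lambda|z|^2/2+y^2}\ \text{ for }|z|\le\Lambda.$$
Then $|F(x)|\le2e^{-c\Lambda^2}$ for real $|x|\le(1-\delta)\Lambda$, where $c=c(r,\delta)>0$.

*Proof.* Let $\rho=\operatorname{arccosh}(1/r)$ and $a=r\Lambda$. Then $\kappa(r)=\frac12\rho\tanh\rho$ and $\sinh^2(\rho/2)=\lambda/2$. Use elliptic coordinates $z=a\cosh(u+i\vartheta)$, in which
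$$y=a\sinh u\sin\vartheta,\qquad|z|^2=a^2(\cosh^2u-\sin^2\vartheta).$$
The ring $\rho/2\le u\le\rho$ lies in the disc $|z|\le\Lambda$. On this ring, consider the harmonic function
$$H(u,\vartheta)=\frac{a^2\sinh\rho}4\Big[\sinh\rho-\sinh(2u-\rho)\cos2\vartheta-2(\rho-u)\cosh\rho\Big].$$
On the outer ellipse, $H=y^2/2$. On the inner ellipse, $\lambda|z|^2/2+y^2=\frac{a^2}4\sinh^2\rho$. Since $\kappa(r)\Lambda^2/2=\frac{a^2}4\rho\sinh\rho\cosh\rho$, the value of $H$ there is the exponent in the second hypothesis. The function $\log|F|$ is subharmonic, so $|F|\le2e^H$ on the ring.

On the real axis $\cos2\vartheta=1$. We have $H(\rho,0)=0$ and
$$\partial_uH(u,0)=\tfrac12a^2\sinh\rho\,\big(\cosh\rho-\cosh(2u-\rho)\big)>0\qquad(\rho/2\le u<\rho).$$
Hence $H(u,0)/\Lambda^2$ is a negative increasing function of $u\in[\rho/2,\rho)$ that depends only on $r$. This proves the claim for real points in the ring. For real points inside the inner ellipse, the second hypothesis gives $|F(x)|\le2e^{H(\rho/2,0)}$ directly. ∎

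We now prove the proposition. Let $\lambda=1/r-1$, $E=\{j:p_j<r\}$ and
$$V(w)=\exp\big(\|\operatorname{Re}w\|^2+\lambda\|w\|^2/2\big).$$
Every $\mu'\in\mathcal G_d$ satisfies $|M_{\mu'}(w)|\le e^{\|\operatorname{Re}w\|^2/2}$. By Cauchy's estimate, $M_{\mu'}$ is $e^{(\Lambda+1)^2/2}$-Lipschitz on the ball of radius $\Lambda$ in $\mathbb C^d$. Since $\Lambda^2\le C\log n$, both $M_{\mu'}$ and $V$ are $n^{C_0}$-Lipschitz there, for some $C_0=C_0(r)$. Take an $n^{-C_0-2}$-net $\mathcal N$ of this ball with $\log|\mathcal N|\le Cd\log n$.

For each $w\in\mathcal N$, apply (A2) to the real and imaginary parts of $Z_w$, with $B=\lceil C'd\log n\rceil$ blocks. For large $n$ we have $B\le n$, because $N\ge2$. By Lemma 4.1 and a union bound, with probability at least $1-1/n$ the resulting estimates satisfy
$$|\widehat M(w)-M_\mu(w)|\le\frac{C\,V(w)}{\sqrt{N\log n}}<\frac{V(w)}{2\sqrt N}\qquad\text{for all }w\in\mathcal N.$$

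Let $\mathcal C$ be the set of $\mu'\in\mathcal G_d$ with $|\widehat M-M_{\mu'}|<V/(2\sqrt N)$ on $\mathcal N$. For $\mu',\mu''\in\mathcal C$ and $\|w\|\le\Lambda$,
$$|M_{\mu'}(w)-M_{\mu''}(w)|\le N^{-1/2}V(w)+3n^{-2}\le2N^{-1/2}V(w). \tag{3}$$
Since $N^{-1/2}=e^{-\kappa(r)\Lambda^2/2}$, Lemma B.1 applies to $F(z)=M_{\mu'}(izv)-M_{\mu''}(iz v)$ for every real unit vector $v$. ∎

Below, the *midpoint estimator* of a functional is the midpoint of its range over $\mathcal C$, or $0$ if $\mathcal C$ is empty. The inequalities defining $\mathcal C$ are strict, so the endpoints of this range are semicontinuous in $\widehat M$ and hence measurable.

### B.3 Proof of Proposition 4.3

We need bounded waves that are harder to detect than cosines of the same frequency.

**Lemma B.2.** Fix $r\in(0,1)$ and a real polynomial $P(t)=\sum_{j=1}^Kc_j\cos jt$. There are even functions $\psi_L$ with $\int\psi_L\,d\gamma=0$ such that, as $L\to\infty$:

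1. $\|\psi_L\|_\infty\le\sum_j|c_j|+o(1)$;
2. $\psi_L(t)-P(Lt)\to0$ uniformly on compact sets;
3. $Q_r(\psi_L)\le\exp(-(\kappa(r)-o(1))L^2)$.

*Proof.* For odd $\ell$, put $u=h_\ell/h_\ell'(0)$, $g_\ell=u'$ and $a=\sqrt{2\ell+1}$. The function $g_\ell$ is even.

*Boundedness.* The energy $u'^2+(a^2-x^2)u^2$ equals $1$ at $0$ and has derivative $-2xu^2$. Hence $|u'|\le1$ and $|u|\le(a^2-x^2)^{-1/2}$ on $[0,a)$. On $[a,\infty)$, we have $(uu')'=u'^2+(x^2-a^2)u^2\ge0$, and $uu'\to0$ at infinity. So $uu'\le0$ there, and $(u'^2)'=2(x^2-a^2)uu'\le0$. Therefore $|g_\ell|\le1$ on $\mathbb R$.

*Local shape.* Variation of constants in $u''+a^2u=x^2u$ gives
$$g_\ell(x)=\cos ax+\int_0^x\cos(a(x-t))\,t^2u(t)\,dt=\cos ax+O(1/a)$$
uniformly on compact sets.

*Attenuation.* Let $\rho=\operatorname{arccosh}(1/r)$ and $b^2=\tanh\rho=\sqrt{1-r^2}$. For $G,G'$ as in (A5), the pair $(G/b,G'/b)$ has density
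$$\frac1{2\pi}\exp\Big(-\frac{x^2+y^2-2rxy}{2b^2}\Big).$$
This is the Mehler kernel of (A4) times a constant smaller than $1$. Orthonormality and the formulas for $h_\ell'$ in (A4) give
$$Q_r\big(g_\ell(\cdot/b)\big)\le(\ell+1)e^{-\rho(\ell-1)}.$$

Let $\ell_j$ be an odd integer nearest to $(bjL)^2/2$. Then $\sqrt{2\ell_j+1}/b=jL+O(1/L)$ and $\rho\ell_j\ge\kappa(r)L^2-\rho$. Define $\psi_L$ as $\sum_jc_jg_{\ell_j}(\cdot/b)$ minus its mean under $\gamma$. That mean tends to $0$ by (A6) and dominated convergence, which gives the first two claims. The third follows because $Q_r^{1/2}$ is a seminorm that centering can only decrease. ∎

**Lemma B.3.** Let $\nu_n$ be symmetric laws with uniformly bounded densities with respect to $\gamma$, converging weakly to $\gamma$. For every $\sigma>1$ and all large $n$, $M_{\nu_n}(u)\le e^{\sigma^2u^2/2}$ on $\mathbb R$.

*Proof.* We have $|M_{\nu_n}(z)|\le Ce^{|z|^2/2}$, which gives the claim for $|u|\ge R$, with $R$ independent of $n$. By Vitali's theorem, $M_{\nu_n}\to e^{z^2/2}$ locally uniformly in $\mathbb C$. So $(\log M_{\nu_n})''\to1$ uniformly on $[-R,R]$. Since $\log M_{\nu_n}$ and its derivative vanish at $0$, the claim holds on $[-R,R]$ too. ∎

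**Construction.** Fix a small $\tau>0$ and a large integer $K$. Put
$$r=p+2\tau<1,\qquad\sigma=1+\tau,\qquad L=(1+\tau)\Lambda_n(r).$$
Let $\Phi_K\ge0$ be the Fejér kernel of degree $K$, with $\langle\Phi_K\rangle=1$. Apply Lemma B.2 to $P(t)=\Phi_K(t)-\Phi_K(t+\pi)$, and write $\psi=\psi_L$. For large $n$,
$$Q_r(\psi)\le n^{-1-\tau}. \tag{4}$$

Let $\psi_\pm$ be the positive and negative parts of $\psi$, and define the probability measures
$$d\nu^\pm=\frac{\psi_\pm+\tau}{A}\,d\gamma,\qquad A=\tau+\int\psi_+\,d\gamma.$$
By (A6), $A\to\tau+\langle P_+\rangle\le1+\tau$, and both $\nu^\pm$ converge weakly to $\gamma$.

Let $J=\{j:p_j\le p+\tau\}$ and $v=\mathbf 1_J/\sqrt{|J|}$. Let $\mu^\pm$ be the law of $(Tv+Z)/\sigma$, where $T\sim\nu^\pm$ and $Z$ is an independent standard Gaussian vector in $v^\perp$. By Lemma B.3, $\mu^\pm\in\mathcal G_d$ for large $n$.

**Claim 1.** Let $S$ be the set of observed coordinates in a row. By Hoeffding's inequality, $\|v_S\|^2=|S\cap J|/|J|$ exceeds $r$ with probability at most $e^{-2\tau^2|J|}$. Since $|J|/\log n\to\infty$, with probability tending to $1$ this happens in none of the $n$ rows.

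Fix $S$ with $\|v_S\|^2\le r$. Under $\mu^\pm$, the vector $\sigma X_S$ has density $f_S^\pm\ge\tau/A$ with respect to the standard Gaussian law, and
$$f_S^+-f_S^-=A^{-1}\,\mathbb E[\psi(\langle v,G\rangle)\mid G_S],\qquad G\sim\mathcal N(0,I_d).$$
By (A5), the $\chi^2$-divergence between these two laws is at most $Q_{\|v_S\|^2}(\psi)/(\tau A)\le Q_r(\psi)/\tau^2$. Conditionally on $n$ such masks, (4) bounds the Kullback–Leibler divergence between the samples by $n^{-\tau}/\tau^2$. The masks have the same law under both hypotheses, so Pinsker's inequality proves the claim.

**Claim 2.** Let $R$ be the $2\pi$-periodic function equal to $\pi/2-|t|$ on $[-\pi,\pi]$. The function $t\mapsto R(Lt)/L$ is 1-Lipschitz, so by (A6),
$$W_1(\mu_v^+,\mu_v^-)\ge\frac1{\sigma AL}\int R(Lt)\psi(t)\,d\gamma(t)=\frac{\langle RP\rangle+o(1)}{\sigma AL}.$$
As $K\to\infty$, $\langle RP\rangle=2\langle R\Phi_K\rangle\to\pi$. Since $\kappa$ is continuous, it suffices to take $K$ large and $\tau$ small.

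**Claims 3 and 4.** At $\zeta=\sigma L$, the characteristic functions differ by $(\langle P\cos\rangle+o(1))/A$, where $\langle P\cos\rangle=2K/(K+1)$. This exceeds $1$ for large $K$ and small $\tau$. Since $\kappa$ is continuous and decreasing, $\zeta$ lies in the stated interval for small $\tau$.

Finally, the second moments differ by $\sqrt2\,\widehat\psi_2/(\sigma^2A)$, and $r^2\widehat\psi_2^2\le Q_r(\psi)\le1/n$. ∎

### B.4 Proof of Theorem 5.1

**Lemma B.4.** Let $\nu,\nu'\in\mathcal G_1$ and $L\ge1$. If $|\varphi_\nu-\varphi_{\nu'}|\le\tau$ on $[-L,L]$, then
$$W_2^2(\nu,\nu')\le\frac{\pi^2}{L^2}+C\big(L^4\tau+e^{-L^2/4}\big).$$

*Proof.* By Kantorovich duality, $W_2^2(\nu,\nu')$ is the supremum of $\int\phi\,d\nu-\int\psi\,d\nu'$ over bounded continuous functions with $\phi(x)-\psi(y)\le(x-y)^2$. For such a pair, set
$$h(z)=\inf_y\{\psi(y)+(z-y)^2\},\qquad f(x)=\sup_z\{h(z)-2(x-z)^2\}.$$
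Then $\phi\le h\le f\le\psi$. The functions $f(x)+2x^2$ and $g(z):=z^2-h(z)$ are suprema of affine functions, hence convex. Moreover,
$$f(x)-2x^2=\sup_z\{-g(z)-(z-2x)^2\}$$
is concave, as a partial maximum of a jointly concave function. So $f'$ exists and is 4-Lipschitz. Both laws are centered, so we may subtract the tangent at $0$ and obtain
$$W_2^2(\nu,\nu')\le4\sup\Big\{\int f\,d(\nu-\nu'):\ \mathrm{Lip}(f')\le1,\ f(0)=f'(0)=0\Big\}. \tag{5}$$

Fix $f$ in this class. Keep it on $[-L,L]$ and modify it on each side, keeping $|f''|\le1$. First bring the slope to $0$ over a length at most $L$. The value then has modulus at most $L^2$, and can be brought to $0$, with final slope $0$, over a length at most $2L$.

Periodizing gives an $8L$-periodic $\tilde f$ with $\mathrm{Lip}(\tilde f')\le1$ and $|\tilde f|\le L^2$. By sub-Gaussianity,
$$\int|f-\tilde f|\,d(\nu+\nu')\le\frac32\int_{|t|>L}t^2\,d(\nu+\nu')\le Ce^{-L^2/4}.$$
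The polynomial given by (A3) for $\tilde f$ has $O(L^2)$ terms, each with coefficient $O(L^2)$. Hence
$$\int\tilde f\,d(\nu-\nu')\le2\cdot\frac{\pi^2}{8L^2}+CL^4\tau.$$
Substituting in (5) completes the proof. ∎

**Upper bound.** Apply Lemma B.4 to all projections of pairs in $\mathcal C$. By (2), the $\overline W_s$-diameter of $\mathcal C$ is at most $(1+o(1))\pi/L$, where $L=(1-\delta)\Lambda_n(p)$.

Use the midpoint estimator of $\mu'\mapsto\overline W_s(\mu',\eta)$. By the triangle inequality, its error is at most half the diameter when $\mu\in\mathcal C$. The complementary event has probability at most $1/n$, and on it the error is at most $2$. Letting $\delta\to0$ gives the upper bound.

**Lower bound.** Take $\eta=\mu^-$ and $\mu\in\{\mu^+,\mu^-\}$ from Proposition 4.3. Apply (A1) with Claims 1 and 2, and let $\delta\to0$.

Both pairs used in the lower bound are spiked, and $W_s=\overline W_s$ on spiked pairs. This proves the last assertion. ∎

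### B.5 Proof of Theorem 5.2

Build confidence sets $\mathcal C_x,\mathcal C_y$ from the two samples, satisfying (2) with a parameter $\delta'$. Accept $\mu=\eta$ if they intersect. The type I error is at most $1/n+1/m$.

Suppose the sets intersect, $\mu\in\mathcal C_x$ and $\eta\in\mathcal C_y$. Then $|\varphi_\mu-\varphi_\eta|\le4e^{-cL^2}$ on the ball of radius $L=(1-\delta')\Lambda_*$. Lemma B.4 gives $\overline W_s(\mu,\eta)\le(1+o(1))\pi/L$, which is below $(1+\delta)\pi/\Lambda_*$ for small $\delta'$. So the type II error is eventually at most $1/n+1/m$ as well.

For estimation, the range of $\overline W_s$ over $\mathcal C_x\times\mathcal C_y$ has length at most the sum of the two diameters. Its midpoint achieves the stated upper bound.

For both lower bounds, by symmetry and by passing to subsequences, assume $\Lambda_*=\Lambda_n(p)$. Compare the pairs $(\mu^-,\mu^-)$ and $(\mu^+,\mu^-)$ from Proposition 4.3. The second sample has the same law under both, so Claims 1 and 2 give the results. ∎

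### B.6 Proof of Theorem 5.3

For the upper bound, use Proposition 4.2 with $r=p$. Then $\log N\sim\log(n/d)\to\infty$, and the argument of Section B.4 applies.

For the lower bound we hide the direction. Fix a small $\tau>0$, and put $r=p+\tau$, $\sigma=1+\tau$ and $L=(1+\tau)\Lambda_{n/d}(r)$. Apply Lemma B.2 to $P=\cos$ and set $\psi=(1-\tau)\psi_L$. For large $n$, $d\nu=(1+\psi)\,d\gamma$ is a probability measure. Moreover, $Q:=Q_r(\psi)$ satisfies $nQ/d\to0$.

For $v\in\{\pm d^{-1/2}\}^d$, let $\mu^v$ be the law of $(Tv+Z)/\sigma$, with $T\sim\nu$ and $Z$ an independent standard Gaussian vector in $v^\perp$. These laws belong to $\mathcal G_d$ by Lemma B.3. Take $\eta=\mathcal N(0,\sigma^{-2}I_d)$. The distance $\overline W_s(\mu^v,\eta)$ does not depend on $v$. The triangle wave of Section B.3 has $\langle R\cos\rangle=2/\pi$, so
$$\overline W_s(\mu^v,\eta)\ge\frac{(1-\tau)(2/\pi)-o(1)}{\sigma L}.$$

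It remains to show that a sample from $\eta$ is indistinguishable from a sample from $\mu^v$ with $v$ uniform. Condition every mask on $|S|\le rd$. This changes the laws of the samples by at most $ne^{-2\tau^2d}=o(1)$ in total variation, and the rows remain i.i.d. given $v$.

Since $\psi$ is even and centered, only even degrees $\ell\ge2$ occur in (A5). Thus $0\le Q_t(\psi)\le(t/r)^2Q$ for $|t|\le r$, and this applies to $t=\langle v_S,v'_S\rangle$. Without conditioning,
$$\mathbb E_S\langle v_S,v'_S\rangle^2=p^2\langle v,v'\rangle^2+p(1-p)/d,$$
and for large $n$ conditioning at most doubles this expectation.

Let $v,v'$ be independent and uniform. By (A5), the $\chi^2$-divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E_{v,v'}\Big(1+\mathbb E_SQ_{\langle v_S,v'_S\rangle}(\psi)\Big)^n\le\mathbb E_{v,v'}\exp\Big(CnQ\big(\langle v,v'\rangle^2+1/d\big)\Big).$$
For $0\le t<d/2$, we have $\mathbb Ee^{t\langle v,v'\rangle^2}\le(1-2t/d)^{-1/2}$. Since $nQ/d\to0$, it follows that $\chi^2\to0$. Apply (A1) and let $\tau\to0$. ∎

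### B.7 Proof of Theorem 6.1

**Upper bound.** Take $\mathcal C$ and $L$ as in (2), and let $\mu',\mu''\in\mathcal C$. Cauchy's estimate applied to (3) along each coordinate axis gives
$$\Big|\int\|x\|^2d(\mu'-\mu'')\Big|\le CdN^{-1/2}=n^{-1/2+o(1)}.$$
By (A7), it remains to bound $\int f_g\,d(\mu'-\mu'')$ uniformly over $g$ with $\int e^gd\eta=1$. The function $f=f_g$ depends only on the projection of $x$ on a $k$-dimensional subspace carrying $\eta$. We identify this subspace with $\mathbb R^k$.

Fix $a<\pi/(2\beta)=\pi\varepsilon/4$. For $z=x+iu$ with $\|u\|\le a$, the integral inside the logarithm defining $f(z)$ has modulus at most $e^{\beta\|x\|}$ and real part at least $\cos(\beta a)e^{-\beta\|x\|}$. So $f$ is holomorphic in a neighborhood of this tube, and $|f(z)|\le C(1+\|x\|)$ on it.

Let $\chi$ be the indicator of the ball of radius $2L$ in $\mathbb R^k$, convolved with the standard Gaussian density. It is entire, and $|\chi(x+iu)|\le e^{\|u\|^2/2}\chi(x)$. Shifting the contour of integration gives
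$$|\widehat{f\chi}(\xi)|\le CL^{k+1}e^{-a\|\xi\|}.$$
For $\|x\|\le L$ we have $1-\chi(x)\le Ce^{-cL^2}$. Together with sub-Gaussian tails in $\mathbb R^k$, this gives $\int|f|(1-\chi)\,d(\mu'+\mu'')\le Ce^{-cL^2}$.

Apply Fourier inversion to $f\chi$, using (2) for $\|\xi\|\le L$ and the trivial bound $2$ elsewhere. We get
$$\Big|\int f\,d(\mu'-\mu'')\Big|\le CL^{2k+1}\big(e^{-aL}+e^{-cL^2}\big).$$
The cost is at most $2d+2$, so the event $\mu\notin\mathcal C$ contributes $O(d/n)$ to the risk. The midpoint estimator therefore has risk at most $e^{-(a-o(1))L}$. Let $a\uparrow\pi\varepsilon/4$ and $\delta\to0$.

**Lower bound.** Take $\mu^\pm$, $v$ and $\zeta$ from Proposition 4.3. Put $\Delta=\mu_v^+-\mu_v^-$ and
$$D(b)=\int\log\cosh(\beta t+b)\,d\Delta(t).$$
The measure $\Delta$ annihilates affine functions, and $\log\cosh x=\pm x-\log2+\log(1+e^{\mp2x})$. Hence
$$|D(b)|\le e^{2\beta^2-2|b|}.$$

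We have $D''(b)=\int\operatorname{sech}^2(\beta t+b)\,d\Delta(t)$ and $\int e^{iub}\operatorname{sech}^2b\,db=\pi u/\sinh(\pi u/2)$. At $u=\zeta/\beta$, Claim 3 gives
$$\frac{\pi}{u\sinh(\pi u/2)}\le\Big|\int e^{iub}D(b)\,db\Big|\le2u\sup_b|D(b)|+e^{2\beta^2-2u}.$$
Since $2>\pi/2$, for large $n$ there is a $b_0$ with $|D(b_0)|\ge u^{-2}e^{-\pi u/2}$. Exchanging $\mu^+$ and $\mu^-$ if necessary, assume $D(b_0)>0$.

Let $\eta=\theta\delta_v+(1-\theta)\delta_{-v}$, where $2\theta-1=\int\tanh(\beta t+b_0)\,d\mu_v^+(t)$. In (A7), parametrize $g$ by $\theta e^{g(v)}=e^b/2$ and $(1-\theta)e^{g(-v)}=e^{-b}/2$. Up to a constant depending only on $\theta$, the objective becomes
$$(2\theta-1)b-\int\log\cosh(\beta t+b)\,d\mu_v(t).$$
This is concave in $b$, and for $\mu=\mu^+$ it is maximal at $b_0$. Using $b_0$ as a candidate for $\mu^-$, and Claim 4 for the second moments, we obtain
$$\mathrm{OT}_\varepsilon(\mu^-,\eta)-\mathrm{OT}_\varepsilon(\mu^+,\eta)\ge\varepsilon D(b_0)-O(n^{-1/2})\ge\exp\Big(-(1+\delta+o(1))\frac{\pi\varepsilon}4\Lambda_n(p)\Big).$$
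Apply (A1) with Claim 1 and let $\delta\to0$. ∎
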